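\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Const}{\mathsf{Const}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\const}{\mathit{const}}
\newcommand{\nhom}{\#^{\mathsf{hom}}}
\newcommand{\nms}{\#^{\mathsf{ms}}}
\newcommand{\nfms}{\#^{\mathsf{fms}}}
\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1.}\ }

\title{Counting Minimal Supports Revisited: A Short Proof of\\
Tractability for Bounded Hypertree and Self-Join Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

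\begin{abstract}
Weighted sums of minimal supports are Shapley-based measures of how much a
database fact contributes to a query answer. The main tractability theorem for
their combined complexity, due to Bienvenu, Figueira and Lafourcade, says that
minimal supports of any given size can be counted in polynomial time for
conjunctive queries of bounded generalized hypertree width and bounded self-join
width. Its proof goes through quotients, cores, inequality atoms and
automorphisms. We give a one-page proof that uses none of these. We substitute
constants for the self-join variables in all possible ways and keep the resulting
queries that are minimal under set inclusion. The homomorphisms of these queries
are then in bijection with the minimal supports. The proof also covers the more
permissive self-join width that the same authors introduced later. Separately, we
show that the theorem has no analogue in which `mergeable' atoms are replaced by
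`unifiable' ones, unless $\mathsf{\#P}\subseteq\mathsf{FP}$. This answers a
question of theirs, by means of queries with constants and unbounded arity.
\end{abstract}

\section{Introduction}

One way to explain a query answer is to rank the facts of the database by their
share of responsibility for it. The Shapley value of the 0/1 game defined by the
query gives such a ranking, but it is $\mathsf{\#P}$-hard to compute already for
some fixed conjunctive queries (CQs) \cite{LBKS21}. Bienvenu, Figueira and
Lafourcade \cite{BFL25a} therefore proposed \emph{weighted sums of minimal
supports} (WSMS). A minimal support is an inclusion-minimal set of facts that
satisfies the query, and a fact earns a size-dependent weight for each minimal
support to which it belongs. To compute these scores, it is enough to count the
minimal supports of each size.

For a fixed CQ this can be done by enumeration. When the query is part of the
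input, the problem is $\mathsf{\#P}$-hard even for acyclic CQs \cite{BFL25a},
although their homomorphisms can be counted in polynomial time \cite{PS13}. The
gap has two causes, both due to self-joins: different homomorphisms may have the
same image, and one image may strictly contain another. The main tractability
theorem of \cite{BFL25a} for combined complexity (Theorem~6.6 there, proved in
Section~7.3 of the extended version) overcomes both, provided that the generalized
hypertree width and the \emph{self-join width} are bounded. It has since been
applied to queries with negation \cite{BFL26a}. Our purpose is to give it a
simpler proof.

\subsection{Contributions}

Our main contribution, in Section~\ref{sec:main}, is a proof of this theorem
through the identity
\begin{equation}\label{eq:main}
  \nfms_q(k,\D)\;=\;\sum_{p\in P_{\min},\ |p|=k}\nhom_p(\D).
\end{equation}
The left-hand side counts the minimal supports of size $k$ of the CQ $q$ in the
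database $\D$, and $\nhom_p(\D)$ counts the homomorphisms from $p$ to $\D$. To
form $P_{\min}$, substitute constants of $\D$ for the self-join variables of $q$ in
every possible way, regard each result as a set of atoms, and keep the
inclusion-minimal sets. The identity holds for all CQs, and the two width bounds
serve only to evaluate it in polynomial time. We work with the refined self-join
width of \cite{BFL26b}, which never exceeds the original one, so the original
theorem follows in full.

Our second contribution concerns the limits of the theorem. The extended version
of \cite{BFL25a} asks, in its Sections~7.3 and~9, whether tractability survives
when self-join width is defined from unifiable rather than mergeable atoms. In
Section~\ref{sec:hard} we show that counting minimal supports is
$\mathsf{\#P}$-hard for acyclic CQs in which this alternative width is three. The
queries use two constants, and the number and arity of their relations are
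unbounded. The proof of the main theorem does not depend on this section.

\subsection{Differences with Respect to Earlier Proofs}

The proof in \cite{BFL25a} enumerates the equivalence relations on the terms of
mergeable atoms. For each one it forms a quotient of the query, computes its core,
and adds inequality atoms. It then filters these queries by testing for
homomorphisms between them, shows that the survivors partition the minimal
supports, and divides each homomorphism count by a number of automorphisms. It must
also bound the increase in hypertree width caused by these operations. The later
paper \cite{BFL26b}, on deciding whether a fact lies in some minimal support, again
describes minimal supports through quotients, cores, inequalities and
homomorphisms between queries (Lemma~4.9 there).

We enumerate the values of the self-join variables instead of their equality
pattern. Two of the resulting queries can then be compared by literal inclusion of
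their atoms, and symmetric substitutions give literally the same query. Hence there
is no core to compute, no homomorphism between queries to find, and no overcounting
to correct. The hypertree width does not increase. We use no lemma of
\cite{BFL25a,BFL26b}. Our only external ingredient is the classical algorithm for
counting homomorphisms, which the original proof also uses and which we recall
below.

\section{Preliminaries}

A \emph{term} is a variable or an element of the infinite set $\Const$ of
constants. An \emph{atom} is an expression $\alpha=R(t_1,\dots,t_s)$, where $R$ is
a relation name of arity $s$ and the $t_i$ are terms. We write $\alpha[i]$ for
$t_i$. A \emph{fact} is an atom without variables, and a \emph{database} is a
finite set of facts. A (Boolean) \emph{CQ} is a finite \emph{set} of atoms, read as
their existentially quantified conjunction. Thus $|q|$ is the number of distinct
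atoms of $q$. We write $\vars(\cdot)$ and $\const(\cdot)$ for the variables and
constants that occur in an object.

An \emph{assignment} maps a set of variables to $\Const$. It leaves all other terms
unchanged, and acts on atoms and sets of atoms by substitution. A
\emph{homomorphism} from $q$ to $\D$ is an assignment $h\colon\vars(q)\to\Const$
with $h(q)\subseteq\D$, in which case we call $h(q)$ an \emph{image} of $q$ in
$\D$. A subset of $\D$ is a \emph{support} of $q$ if it satisfies $q$, that is, if
it contains an image. The \emph{minimal supports} are therefore exactly the
inclusion-minimal images. We denote their number by $\nms_q(\D)$, the number of
those of size $k$ by $\nfms_q(k,\D)$, and the number of homomorphisms by
$\nhom_q(\D)$.

A \emph{generalized hypertree decomposition} of $q$ is a tree in which each node
$u$ has a \emph{cover} $\lambda_u\subseteq q$ and a \emph{bag}
$B_u\subseteq\vars(\lambda_u)$. The variables of each atom must lie together in
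some bag, and the nodes whose bags contain any given variable must form a connected
subtree. The \emph{generalized hypertree width} of $q$ is the least possible value
of $\max_u|\lambda_u|$. A CQ is \emph{acyclic} if its atoms can be arranged in a
tree so that the atoms containing any given variable are connected. Its width is
then at most~$1$.

\begin{proposition}[{\cite[Theorem 7]{PS13}}]\label{prop:hom}
For every fixed $r$, given a database $\D$ and a CQ $p$ of generalized hypertree
width at most $r$, one can compute $\nhom_p(\D)$ in polynomial time.
\end{proposition}

We recall the algorithm, to make clear that constants and self-joins are allowed. A
decomposition of width at most $3r+1$ can be found in polynomial time
\cite{GLS02,AGG07}. For each node $u$, list the polynomially many homomorphisms
from $\lambda_u$ to $\D$ and restrict them to $B_u$. Let $F_u$ be the set of those
restrictions that send into $\D$ every atom of $p$ whose variables lie in $B_u$.
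The homomorphisms from $p$ to $\D$ correspond bijectively to the choices of one
member of each $F_u$ such that adjacent choices agree on their common variables.
After rooting the tree, compute bottom-up $N_u(f)=\prod_v\sum_{f'}N_v(f')$ for
$f\in F_u$, where $v$ ranges over the children of $u$ and $f'$ over the members of
$F_v$ that agree with $f$. The answer is the sum of these values at the root.

\section{Tractability for Bounded Self-Join Width}\label{sec:main}

Two distinct atoms $\alpha,\beta$ are \emph{mergeable} if $g(\alpha)$ and
$h(\beta)$ are the same fact for some assignments $g,h$. The \emph{self-join
variables} of a CQ $q$ form the set
\[
  X_q:=\{\alpha[i]\in\vars(q) : \alpha,\beta\in q \text{ are mergeable and }
  \alpha[i]\neq\beta[i]\},
\]
and, as in \cite[Definition 4.3]{BFL26b}, the \emph{self-join width} of $q$ is
$|X_q|$. This set can be computed in polynomial time. Indeed, take two distinct
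atoms $\alpha,\beta$ with the same relation name and rename their variables apart.
They are mergeable exactly when no connected component of the graph with edges
$\{\alpha[i],\beta[i]\}$ contains two different constants.

\begin{remark}
In \cite{BFL25a}, the self-join width counts all terms that occur in an atom
mergeable with some other atom of $q$. Every member of $X_q$ is such a term. Hence
a bound in the sense of \cite{BFL25a} is also a bound in the present sense, and the
next theorem implies theirs.
\end{remark}

\begin{theorem}\label{thm:main}
Fix $r$ and $\ell$. Given a database $\D$, a number $k$, and a CQ $q$ of
generalized hypertree width at most $r$ and self-join width at most $\ell$, one can
compute $\nfms_q(k,\D)$ and $\nms_q(\D)$ in polynomial time.
\end{theorem}

As in \cite{BFL25a}, the input query is promised to satisfy the two bounds. There
is no restriction on the schema, the arities or the constants.

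Let $q$ be any CQ and $\D$ any database. Put $X:=X_q$ and
$Y:=\vars(q)\setminus X$, and define
\[
  P:=\{\,a(q) \mid a\colon X\to\const(\D)\,\}.
\]
Each member of $P$ is a CQ whose set of variables is exactly $Y$. Since $P$ is a
set, assignments that produce the same set of atoms contribute a single member. Let
$P_{\min}$ consist of the inclusion-minimal members of $P$.

\begin{example}
For $q=\{R(u,x,y),R(u,y,z),S(u,v)\}$ we have $X=\{x,y,z\}$ and $Y=\{u,v\}$. Let
$c\neq d$ be constants of $\D$. Sending $(x,y,z)$ to $(c,d,c)$ or to $(d,c,d)$ gives
the same member $\{R(u,c,d),R(u,d,c),S(u,v)\}$ of $P$, so its images will be counted
only once. Sending $(x,y,z)$ to $(c,c,d)$ gives $\{R(u,c,c),R(u,c,d),S(u,v)\}$. This
member is not in $P_{\min}$, because $(c,c,c)$ gives a proper subset of it.
\end{example}

The next lemma shows that all coincidences and inclusions between images arise as
in this example.

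\begin{lemma}\label{lem:key}
Let $p,p'\in P$ and $h,h'\colon Y\to\Const$. Then $|h(p)|=|p|$, and
\[
  h'(p')\subseteq h(p)\quad\Longleftrightarrow\quad p'\subseteq p\ \text{ and }\ h'=h.
\]
\end{lemma}

\begin{proof}
We first show that, for all $\alpha\in p$ and $\alpha'\in p'$,
\begin{equation}\label{eq:atom}
  h(\alpha)=h'(\alpha')\quad\Longrightarrow\quad\alpha=\alpha'.
\end{equation}
Write $\alpha=a(\beta)$ and $\alpha'=a'(\beta')$, where $\beta,\beta'\in q$ and
$a,a'\colon X\to\const(\D)$. If $h(\alpha)=h'(\alpha')$, then $\beta$ and $\beta'$
have the same relation name and are equal or mergeable. Consider a position $i$. If
one of $\beta[i],\beta'[i]$ lies in $Y$, then the other is the same variable by the
definition of $X$, so $\alpha[i]=\alpha'[i]$. Otherwise $\alpha[i]$ and $\alpha'[i]$
are both constants, so $\alpha[i]=h(\alpha)[i]=h'(\alpha')[i]=\alpha'[i]$. This
proves \eqref{eq:atom}.

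Taking $p'=p$ and $h'=h$ in \eqref{eq:atom} gives $|h(p)|=|p|$. Now suppose that
$h'(p')\subseteq h(p)$. By \eqref{eq:atom}, every $\alpha'\in p'$ belongs to $p$ and
satisfies $h'(\alpha')=h(\alpha')$. Hence $p'\subseteq p$, and $h'$ agrees with $h$
on $\vars(p')=Y$. The converse implication is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By splitting a homomorphism into its restrictions to $X$ and to $Y$, we see that
the images of $q$ in $\D$ are the sets $h(p)$, where $p\in P$ and $h$ is a
homomorphism from $p$ to $\D$. By Lemma~\ref{lem:key}, such an image has size $|p|$
and determines the pair $(p,h)$. By the same lemma, the images contained in $h(p)$
are exactly the sets $h(p')$ with $p'\in P$ and $p'\subseteq p$. Thus $h(p)$ is a
minimal support if and only if $p\in P_{\min}$. This proves
identity~\eqref{eq:main}.

It remains to evaluate this identity. There are $|\const(\D)|^{|X|}$ assignments
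$a$ and $|X|\le\ell$, so in polynomial time we can list $P$ and extract $P_{\min}$
by pairwise comparison. Each $a(q)$ has generalized hypertree width at most $r$: in
a decomposition of $q$, delete $X$ from every bag and apply $a$ to every cover.
Proposition~\ref{prop:hom} therefore gives each summand in polynomial time. Summing
over all of $P_{\min}$ gives $\nms_q(\D)$.
\end{proof}

The consequence for responsibility measures follows as in \cite{BFL25a}. Given a
weight function $w$ and a set $\D_{\mathsf{x}}\subseteq\D$ of exogenous facts, the
\emph{WSMS score} of $\alpha\in\D\setminus\D_{\mathsf{x}}$ is $0$ if
$\D_{\mathsf{x}}$ satisfies $q$. Otherwise it is the sum of $w(|M|,|\D|)$ over the
minimal supports $M$ that contain $\alpha$.

\begin{corollary}
If $w$ is computable in polynomial time, then so are the WSMS scores for any class
of CQs of bounded generalized hypertree width and bounded self-join width.
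\end{corollary}

\begin{proof}
The score is $0$ if $\nms_q(\D_{\mathsf{x}})>0$. Otherwise it equals
\[
  \sum_{k=1}^{|\D|}w(k,|\D|)\,
  \bigl(\nfms_q(k,\D)-\nfms_q(k,\D\setminus\{\alpha\})\bigr),
\]
because the minimal supports in $\D$ that avoid $\alpha$ are the minimal supports in
$\D\setminus\{\alpha\}$. Theorem~\ref{thm:main} provides all these counts.
\end{proof}

\section{Hardness for the Variant with Unifiable Atoms}\label{sec:hard}

Two distinct atoms are \emph{unifiable} if a single assignment sends them to the
same fact. The alternative width considered in \cite{BFL25a} is the number of terms
that occur in an atom unifiable with some other atom of the query. We call it the
\emph{unification width}. Lemma~\ref{lem:key} compares the effects of two different
assignments, which is why it needs mergeability. The next result shows that this
need is inherent in the problem.

\begin{theorem}\label{thm:hard}
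Computing $\nfms_q(k,\D)$ and computing $\nms_q(\D)$ are both $\mathsf{\#P}$-hard
under polynomial-time Turing reductions for acyclic CQs $q$ of unification width
$3$, when constants are allowed and the schema, with its arities, is part of the
input.
\end{theorem}

\begin{proof}
We reduce from counting the satisfying assignments of a CNF formula
$\varphi=C_1\wedge\dots\wedge C_m$ in $n$ variables, where $m,n\ge1$. This problem
is $\mathsf{\#P}$-complete \cite{Val79}. Each truth assignment will give an image,
and this image will contain a smaller one exactly when some clause is falsified.

\step{Construction}
Let $\tup e_1,\dots,\tup e_m$ be the unit vectors in $\{0,1\}^m$. For $1\le i\le n$,
let $T_i\subseteq\{0,1\}^{m+1}$ consist of the tuples $(\tup e_j,b)$ such that giving
the value $b$ to the $i$-th variable makes no literal of $C_j$ true. Thus
$\tup b\in\{0,1\}^n$ falsifies $C_j$ if and only if $(\tup e_j,b_i)\in T_i$ for
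all~$i$.

The query $q$ has constants $0,1$ and variables $t$, $\tup x=(x_1,\dots,x_n)$,
$\tup y=(y_1,\dots,y_n)$ and $\tup z=(z_1,\dots,z_m)$. For each $i$ it has the atoms
\begin{gather*}
  R_i(t,0,0,y_i),\quad R_i(1,t,0,x_i),\quad R_i(1,1,t,0),\quad R_i(1,1,1,0),\\
  S_i(t,0,\tup z,y_i),\quad\text{and}\quad
  S_i(1,t,\tup c),\ S_i(1,1,\tup c)\ \text{ for all }\tup c\in T_i.
\end{gather*}
For each $i$, the database $\D$ has the facts
\begin{gather*}
  R_i(0,0,0,0),\quad R_i(1,0,0,0),\quad R_i(1,0,0,1),\quad
  R_i(1,1,0,0),\quad R_i(1,1,1,0),\\
  S_i(0,0,\tup 0,0),\quad\text{and}\quad
  S_i(1,0,\tup c),\ S_i(1,1,\tup c)\ \text{ for all }\tup c\in T_i.
\end{gather*}

\step{The query is acyclic}
Arrange the atoms $S_i(t,0,\tup z,y_i)$ in a path, and attach every other atom with
index $i$ as a leaf to the $i$-th node. The variables $t$ and $\tup z$ occur in all
nodes of the path, $y_i$ occurs only in the $i$-th node and one of its leaves, and
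$x_i$ occurs in a single atom.

\step{The unification width is $3$}
Call the first three arguments of an $R_i$-atom, or the first two of an $S_i$-atom,
its \emph{tag}. In the order listed above, the tags become
\[
\begin{array}{lll}
  000,\ 100,\ 110,\ 111 & \text{and}\quad 00,\ 10,\ 11 & \text{when } t\mapsto0,\\
  100,\ 110,\ 111,\ 111 & \text{and}\quad 10,\ 11,\ 11 & \text{when } t\mapsto1.
\end{array}
\]
Any other value of $t$ keeps different tags different. Distinct atoms of $q$ with
the same relation name and the same tag differ in the constant tuple $\tup c$. So
the unifiable pairs are exactly $\{R_i(1,1,t,0),R_i(1,1,1,0)\}$ and
$\{S_i(1,t,\tup c),S_i(1,1,\tup c)\}$, and their terms are $t$, $0$ and $1$.

\step{The images}
The homomorphisms with $t\mapsto0$ are the assignments that send $\tup y$ and
$\tup z$ to zero and $\tup x$ to an arbitrary $\tup b\in\{0,1\}^n$. The corresponding
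image is
\[
  U_{\tup b}=\D\setminus\{R_i(1,0,0,1-b_i):1\le i\le n\}.
\]
The homomorphisms with $t\mapsto1$ are the assignments that send $\tup x$ to zero
and $(\tup z,\tup y)$ to a pair $(\tup e_j,\tup b)$ such that $\tup b$ falsifies
$C_j$. The corresponding image $V_{j,\tup b}$ consists, for each $i$, of
\[
  R_i(1,0,0,b_i),\quad R_i(1,1,0,0),\quad R_i(1,1,1,0),\quad S_i(1,0,\tup e_j,b_i),
\]
together with $S_i(1,1,\tup c)$ for all $\tup c\in T_i$.

\step{The minimal supports}
These images are pairwise distinct. Every $U_{\tup b}$ has size
$K:=\sum_i(5+2|T_i|)$, and every $V_{j,\tup b}$ has size $\sum_i(4+|T_i|)<K$.
Moreover, $V_{j,\tup b'}\subseteq U_{\tup b}$ if and only if $\tup b'=\tup b$. Hence
every $V_{j,\tup b}$ is minimal, and $U_{\tup b}$ is minimal if and only if $\tup b$
falsifies no clause. The number of satisfying assignments of $\varphi$ is therefore
\[
  \nfms_q(K,\D)\;=\;\nms_q(\D)-\sum_{j=1}^m f_j,
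\]
where $f_j$ is the number of truth assignments that falsify $C_j$. This number is
$0$ if $C_j$ is a tautology, and otherwise it is $2^{n-s_j}$, where $s_j$ is the
number of variables of $C_j$. One call to either counting problem thus suffices.
\end{proof}

\section{Related Work}

Theorem~\ref{thm:main} for the original self-join width is due to \cite{BFL25a}, as
are the notion of mergeable atoms and the plan of reducing to homomorphism counting.
That paper also shows that homomorphisms and minimal supports are in bijection when
there are no mergeable atoms, a condition adapted to ontology-mediated queries in
\cite{BFL25b}. Its proof already exploits the fact that variables outside mergeable
atoms can be held fixed when two images are compared. The set $X_q$ comes from
\cite{BFL26b}, where it is used for a decision problem. Trying all values of a few
variables in order to reach an easy case is a standard method, known in constraint
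satisfaction through cutsets \cite{Dec90} and backdoors \cite{WGS03}. What we add is
Lemma~\ref{lem:key}: after this substitution, inclusion between images is the same
as inclusion between sets of atoms.

The proof of Theorem~\ref{thm:hard} draws on two earlier ideas. The hardness proof
for acyclic CQs in \cite{BFL25a} also discards unwanted homomorphisms by making
their images non-minimal. The clause selector $\tup z$ plays the role of the single
existential variable that makes counting answers to acyclic CQs hard in \cite{PS13}.

\section{Discussion}

We have reduced the counting of minimal supports to the counting of homomorphisms
using only substitution and set inclusion. Unlike the auxiliary queries of
\cite{BFL25a}, ours depend on the constants of the database, which does no harm in
combined complexity. The hypertree bound is used only in the last step. Thus
identity~\eqref{eq:main} gives a polynomial-time algorithm for any class of bounded
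self-join width whose homomorphisms can still be counted in polynomial time once
the self-join variables have been replaced by constants.

Theorem~\ref{thm:hard} rules out the general analogue of Theorem~\ref{thm:main} for
unification width, unless $\mathsf{\#P}\subseteq\mathsf{FP}$. It does not settle
whether that analogue holds for schemas of bounded arity, and we leave this case
open.

\end{document}
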